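\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Iz}{\mathcal{I}_{0}}
\newcommand{\Ip}{\mathcal{I}_{+}}

\begin{document}

\title{A Short Proof of the Zhai--Zheng Convergence Theorems for Social Networks With Antagonistic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the three convergence theorems of Zhai and Zheng for opinion dynamics on signed graphs, which concern stubborn positives, stubborn neutrals and stubborn extremists. The hypotheses are theirs: the system matrix is a shifted eventually positive matrix, and it satisfies a diagonal Lyapunov inequality with a rank condition. A single classical Lyapunov function settles every case except the decay of stubborn neutrals to zero. That case follows from one differential inequality, which compares each opinion with a geometric mean of the opinions. The argument uses only calculus, linear algebra and Perron's theorem. Convergence is obtained whether or not the opinions remain in $[-1,1]$, as the original model postulates. This postulate serves only to place the limit in the same range, and we show that it cannot be omitted for that purpose.
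\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} readily people change an opinion often depends on the opinion that they hold. Amelkin, Bullo and Singh \cite{amelkin} built this effect into a continuous-time averaging model through a state-dependent susceptibility. They used nonsmooth analysis to treat stubborn positives, stubborn neutrals and stubborn extremists on cooperative networks. A discrete-time counterpart was studied in \cite{liu}. In another direction, Altafini and Lini \cite{altafini} showed that a linear network with antagonistic links can reach unanimity under an eventual positivity condition.

Zhai and Zheng \cite{zhai} combined these two features. Their main result is a group of three convergence theorems, one for each susceptibility, under eventual positivity and a diagonal Lyapunov condition. The proofs use seven Lyapunov functions, families of truncated boxes and LaSalle's principle. The proof for stubborn neutrals also relies on the claim that all opinions are nondecreasing in time, which is not correct (see Remark~\ref{rem:compare}). The abstract of the later article \cite{zhaij} ties well-posedness for stubborn positives and neutrals to diagonal dominance, and announces convergence results based on limit sets and earlier theorems. We have not had access to its full text, so all statements and comparisons below refer to \cite{zhai}, where diagonal dominance is not assumed.

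In this paper, we derive Theorems~1--3 of \cite{zhai}, under the same hypotheses, from two short lemmas. The zeros of the susceptibility cut the state space into invariant cells. If the cell of the initial state contains an equilibrium, then the solution converges inside that cell (Lemma~\ref{lem:cell}). The only case of the three theorems not covered by this is that of stubborn neutrals in a cell without an equilibrium. There a geometric mean of the nonzero opinions decays, and each of these opinions stays comparable to it (Lemma~\ref{lem:mean}). The model in \cite{zhai} postulates that all opinions remain in $[-1,1]$. We need this only to conclude that their limits lie in $[-1,1]$, a conclusion that can fail without it (Remark~\ref{rem:range}).

The ideas behind Lemma~\ref{lem:cell} are classical. Its Lyapunov function is of the integral type used for Lotka--Volterra and Persidskii systems \cite{goh,kb}, as are the functions that \cite{zhai} uses for positives and extremists. Recentering such a function at a cluster point is a standard device for Bregman distances \cite{abb}. Products of powers of the coordinates, as in Lemma~\ref{lem:mean}, are familiar in population dynamics \cite{hs}. The result closest to Lemma~\ref{lem:mean} that we know is the estimate of De~Marchi, Malitsky and Taylor \cite[Sec.~4.2]{dmt} for mirror flows with a logarithmic barrier. It requires a gradient structure, which a directed network need not have. What we add is the ratio estimate (\ref{eq:ratio}), which we have not seen elsewhere, and the reduction of all the cases to the two lemmas.

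Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} proves the three theorems and discusses them. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes. The two matrix facts that we use are proved in Appendices~\ref{app:pf} and~\ref{app:psd}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The all-ones and all-zeros vectors are $\mathbf{1}$ and $\mathbf{0}$, and inequalities between vectors are entrywise. We write $\|\cdot\|$ for the infinity norm and for the matrix norm that it induces. A real square matrix $M$ has spectral radius $\rho(M)$, null space $\ker M$ and symmetric part $H(M)=\frac12(M+M^{\rm T})$. It is \emph{eventually positive} if all entries of $M^k$ are positive for every large $k$. The symbol $\preceq0$ means negative semidefinite.

\subsection{Problem Statements}

Let $B$ be the adjacency matrix of a signed digraph on $N$ agents, let $\Sigma=\diag\{\sigma_1,\dots,\sigma_N\}$ with $\sigma_i>0$, and put $E=B-\Sigma$. The opinions obey
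\begin{equation}\label{eq:model}
\dot x_i=a(x_i)(Ex)_i,\qquad x(0)\in[-1,1]^N,
\end{equation}
where the susceptibility $a(s)$ is $\frac12(1-s)$ for stubborn positives, $s^2$ for stubborn neutrals, and $1-s^2$ for stubborn extremists.

We regard (\ref{eq:model}) as a polynomial differential equation on $\mathbb{R}^N$, and call a solution \emph{confined} if it stays in $[-1,1]^N$. In \cite{zhai}, confinement is part of the definition of the model. The hypotheses on the network are the following.

\begin{assumption}\label{as:pf}
$E=C-dI$, where $C$ is eventually positive and $d\ge\rho(C)$.
\end{assumption}

\begin{assumption}\label{as:lyap}
Some $\Gamma=\diag\{\gamma_1,\dots,\gamma_N\}$ with all $\gamma_i>0$ satisfies $H(\Gamma E)\preceq0$ and $\rank H(\Gamma E)=\rank E$.
\end{assumption}

Assumption~\ref{as:pf} covers both of the alternative assumptions of \cite{zhai}, the first being the case $C=B$. Assumption~\ref{as:lyap} appears in each of the three theorems there. We use them through two facts, proved in the appendices.

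\begin{enumerate}
\item[(F1)] There is $v>\mathbf{0}$ with $Cv=\rho(C)v$ and $\|v\|=1$. Moreover, $\ker E=\mathbb{R}v$ if $d=\rho(C)$, and $\ker E=\{\mathbf{0}\}$ if $d>\rho(C)$. In particular, a vector in $\ker E$ with a zero entry is $\mathbf{0}$.
\item[(F2)] The quadratic form $q(z)=-z^{\rm T}\Gamma Ez$ is nonnegative and vanishes exactly on $\ker E$.
\end{enumerate}

In the notation of \cite{zhai}, $v=v_r/\|v_r\|$, so the endpoints $\pm1/\|v_r\|$ that appear there become $\pm1$. We put $\mathcal{J}=\{i\mid v_i=1\}$.

\section{Analysis of Generalized Opinion Dynamics}\label{sec:main}

We begin with the part of the argument that is common to the three scenarios. Given $x(0)$, let
\[
\Iz=\{i\mid a(x_i(0))=0\},\quad \Ip=\{i\mid a(x_i(0))>0\}.
\]
For $i\in\Iz$, put $U_i=\{x_i(0)\}$. For $i\in\Ip$, let $U_i$ be the largest open interval around $x_i(0)$ on which $a>0$. This interval is $(-\infty,1)$ for positives, $(0,\infty)$ or $(-\infty,0)$ for neutrals, and $(-1,1)$ for extremists. We call $\U=U_1\times\dots\times U_N$ the \emph{cell} of $x(0)$.

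The solution stays in $\U$ as long as it exists. Indeed, $x_i$ solves the scalar equation $\dot s=a(s)(Ex(t))_i$. The zeros of $a$ are constant solutions of this equation, so by uniqueness $x_i$ can neither reach nor leave one of them.

A point $p\in\U$ is an equilibrium exactly when $(Ep)_i=0$ for all $i\in\Ip$.

\begin{lemma}\label{lem:cell}
Let Assumptions~\ref{as:pf} and~\ref{as:lyap} hold, and let $\U$ contain an equilibrium $p$. Then $x(t)$ exists for all $t\ge0$ and converges to a point $\bar p\in\U$ with $\bar p-p\in\ker E$. If $\Iz\neq\varnothing$, then $\bar p=p$.
\end{lemma}

\begin{IEEEproof}
For $x\in\U$, define
\begin{equation}\label{eq:V}
V_p(x)=\sum_{i\in\Ip}\gamma_i\int_{p_i}^{x_i}\frac{s-p_i}{a(s)}\,ds.
\end{equation}
The $i$th integral vanishes at $x_i=p_i$ and increases strictly as $x_i$ moves away from $p_i$. It tends to $+\infty$ at both ends of $U_i$, because $a(s)=O(|s-b|)$ at a finite end $b$, where $b\ne p_i$, and $a(s)=O(s^2)$ at infinity. Hence $V_p\geq0$, and its sublevel sets are compact subsets of $\U$.

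For each $i$, either $x_i=p_i$ or $(Ep)_i=0$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V_p=(x-p)^{\rm T}\Gamma Ex=-q(x-p)\le0 .
\end{equation}
So $x(t)$ stays in a compact subset of $\U$, exists for all $t\ge0$, and satisfies $\int_0^\infty q(x-p)\,dt\le V_p(x(0))$. We can thus choose $t_k\to\infty$ such that $x(t_k)\to\bar p\in\U$ and $q(\bar p-p)=0$. By (F2), $E\bar p=Ep$, so $\bar p$ is also an equilibrium in $\U$.

Now apply (\ref{eq:Vdot}) with $\bar p$ in place of $p$. The function $V_{\bar p}(x(t))$ is nonincreasing and tends to $0$ along $t_k$. Hence it tends to $0$, which gives $x(t)\to\bar p$. If $\Iz\ne\varnothing$, then $\bar p-p$ has a zero entry, and $\bar p=p$ by (F1).
\end{IEEEproof}

When $\Iz$ and $\Ip$ are both nonempty, the theorems involve one more point. List the agents of $\Iz$ first, write $x=(y_1,y_2)$, and partition $E$ accordingly into blocks $\bar E_{jk}$. Set
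\begin{equation}\label{eq:star}
x^*=(y_1(0),y_2^*),\qquad y_2^*=-\bar E_{22}^{-1}\bar E_{21}\,y_1(0).
\end{equation}
Then $(Ex^*)_i=0$ for $i\in\Ip$. The inverse always exists, by an argument that also occurs in \cite{zhai}: if $\bar E_{22}\xi=\mathbf{0}$, then $q$ vanishes at $(\mathbf{0},\xi)$, and (F2) and (F1) give $\xi=\mathbf{0}$.

\subsection{Stubborn Positives Scenario}

\begin{theorem}\label{th:pos}
Let Assumptions~\ref{as:pf} and~\ref{as:lyap} hold, and let $a(s)=\frac12(1-s)$.
\begin{enumerate}[1)]
\item If $x(0)<\mathbf{1}$, then $x(t)\to\alpha v$ for some $\alpha<1$. For a confined solution, $\alpha\in[-1,1)$.
\item If $\Iz$ and $\Ip$ are nonempty and $y_2^*<\mathbf{1}$, then $x(t)\to x^*$.
\item If $d=\rho(C)$, $x_i(0)=1$ for $i\in\mathcal{J}$, and $x_i(0)<1$ for $i\notin\mathcal{J}$, then $x(t)\to v$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The cell contains the equilibrium $\mathbf{0}$, $x^*$ or $v$, respectively, so Lemma~\ref{lem:cell} applies. In 2) and 3) we have $\Iz\neq\varnothing$, and the limit is that equilibrium. In 1) the limit lies in $(-\infty,1)^N\cap\ker E$, so it is $\alpha v$ with $\alpha<1$. Confinement gives $|\alpha|=\|\alpha v\|\le1$.
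\end{IEEEproof}

\subsection{Stubborn Neutrals Scenario}

Here $\U$ consists of the vectors with the same sign pattern as $x(0)$. It may contain no equilibrium, and the next lemma deals with this possibility.

\begin{lemma}\label{lem:mean}
Let Assumptions~\ref{as:pf} and~\ref{as:lyap} hold, let $a(s)=s^2$, and suppose that $\U\cap\ker E=\varnothing$. Then $x(t)$ exists for all $t\ge0$, and $\|x(t)\|=O(t^{-1/2})$ as $t\to\infty$.
\end{lemma}

\begin{IEEEproof}
Since $x(0)\ne\mathbf{0}$, we may scale $\Gamma$ so that $\sum_{i\in\Ip}\gamma_i=1$. The closure $\overline{\U}$ is a cone, and each point of $\overline{\U}\setminus\U$ has a zero entry. So $\overline{\U}\cap\ker E=\{\mathbf{0}\}$ by (F1). By (F2) and compactness of the unit sphere, there is $c>0$ with $q(z)\ge c\|z\|^2$ on $\overline{\U}$.

Introduce the geometric mean and the ratios
\[
G=\prod_{i\in\Ip}|x_i|^{\gamma_i},\qquad h_i=\frac{G}{|x_i|}\quad(i\in\Ip).
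\]
Then $0<G\le\|x\|$. Since $x_i=0$ for $i\in\Iz$, (\ref{eq:model}) gives
\[
\dot G=-q(x)G,\qquad \frac{d}{dt}\frac1{|x_i|}=-\sgn(x_i)(Ex)_i .
\]
Consequently,
\begin{align}
\dot h_i&=-q(x)h_i-\sgn(x_i)\,G\,(Ex)_i\notag\\
&\le\big(\|E\|-c\,h_i\big)\|x\|^2.\label{eq:ratio}
\end{align}
Thus $h_i$ decreases whenever it exceeds $\|E\|/c$, so all the $h_i$ stay below a constant $K$. It follows that
\[
1=\prod_{j\in\Ip}h_j^{\gamma_j}\le h_i^{\gamma_i}K^{1-\gamma_i},
\]
that is,
\begin{equation}\label{eq:compare}
|x_i|\le K^{1/\gamma_i-1}\,G\qquad(i\in\Ip).
\end{equation}
As $G$ decreases, the solution is bounded and exists for all $t\ge0$. Finally, $\frac{d}{dt}G^{-2}=2q(x)/G^2\ge2c$. Hence $G\le(2ct)^{-1/2}$, and (\ref{eq:compare}) completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:neu}
Let Assumptions~\ref{as:pf} and~\ref{as:lyap} hold, and let $a(s)=s^2$. If $d=\rho(C)$, then the following hold.
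\begin{enumerate}[1)]
\item If $x(0)>\mathbf{0}$, then $x(t)\to\alpha v$ for some $\alpha>0$. For a confined solution, $\alpha\in(0,1]$.
\item If $x(0)<\mathbf{0}$, then $x(t)\to\alpha v$ for some $\alpha<0$. For a confined solution, $\alpha\in[-1,0)$.
\item For every other $x(0)$, $x(t)\to\mathbf{0}$.
\end{enumerate}
If $d>\rho(C)$, then $x(t)\to\mathbf{0}$ for every $x(0)$.
\end{theorem}

\begin{IEEEproof}
In 1) and 2), apply Lemma~\ref{lem:cell} with $p=v$ and $p=-v$. The limit is a multiple $\alpha v$ lying in $\U$, which fixes the sign of $\alpha$, and confinement gives $|\alpha|\le1$. In all remaining cases, either $x(0)=\mathbf{0}$ and the solution is constant, or $\U\cap\ker E=\varnothing$ by (F1) and Lemma~\ref{lem:mean} applies.
\end{IEEEproof}

\subsection{Stubborn Extremists Scenario}

In this scenario $\U\subset[-1,1]^N$, so every solution is confined.

\begin{theorem}\label{th:ext}
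Let Assumptions~\ref{as:pf} and~\ref{as:lyap} hold, and let $a(s)=1-s^2$.
\begin{enumerate}[1)]
\item If $x(0)\in(-1,1)^N$, then $x(t)\to\alpha v$ for some $\alpha\in(-1,1)$.
\item If $\Iz$ and $\Ip$ are nonempty and $-\mathbf{1}<y_2^*<\mathbf{1}$, then $x(t)\to x^*$.
\item If $d=\rho(C)$, $x_i(0)=1$ for $i\in\mathcal{J}$, and $|x_i(0)|<1$ for $i\notin\mathcal{J}$, then $x(t)\to v$.
\item If $d=\rho(C)$, $x_i(0)=-1$ for $i\in\mathcal{J}$, and $|x_i(0)|<1$ for $i\notin\mathcal{J}$, then $x(t)\to -v$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:cell} with $p=\mathbf{0}$, $x^*$, $v$ and $-v$, respectively. In 1) the limit lies in $(-1,1)^N\cap\ker E$. In 2)--4) we have $\Iz\ne\varnothing$, so the limit is $p$.
\end{IEEEproof}

\begin{corollary}
If the graph is undirected, then Theorems~\ref{th:pos}--\ref{th:ext} hold under Assumption~\ref{as:pf} alone.
\end{corollary}

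\begin{IEEEproof}
The matrix $E$ is symmetric, and its eigenvalues are at most $\rho(C)-d\le0$. So Assumption~\ref{as:lyap} holds with $\Gamma=I$.
\end{IEEEproof}

\subsection{Further Discussion}

None of the following remarks is needed for the proofs above.

\begin{remark}
Theorems~\ref{th:pos}--\ref{th:ext} match Theorems~1--3 of \cite{zhai} item by item. Three hypotheses stated there have turned out to be unnecessary: the nonsingularity of $\bar E_{22}$, the condition $v_r\ne\mathbf{1}$, and the bound $y_2^*\ge-\mathbf{1}$ in Theorem~\ref{th:pos}. Lemma~\ref{lem:mean} also supplies a rate of decay.
\end{remark}

\begin{remark}\label{rem:compare}
The proof bypasses three steps of \cite{zhai} that would need repair. First, invariance of boxes is deduced there from $\dot V\le0$, which yields only invariance of sublevel sets. Second, LaSalle's principle gives approach to a segment of equilibria, whereas the theorems assert convergence to a point. Third, Lemma~1 of \cite{zhai} is used in the form $\dot x_i\ge0$ for stubborn neutrals. However, $B$ has zero diagonal, so $\dot x_1=-\sigma_1<0$ at $x=(1,0,\dots,0)$.
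\end{remark}

\begin{remark}\label{rem:range}
Confinement was used only for the bound $|\alpha|\le1$ in Theorems~\ref{th:pos} and~\ref{th:neu}. One can say exactly when this bound holds without it. If $d>\rho(C)$, then $\alpha=0$. If $d=\rho(C)$, then $v^{\rm T}\Gamma E=\mathbf{0}^{\rm T}$ by Appendix~\ref{app:psd}. In the items that involve $\alpha$ we have $\Iz=\varnothing$, so $\sum_i\gamma_iv_i\dot x_i/a(x_i)=0$. Integration over $t\geq0$ gives
\begin{equation}\label{eq:alpha}
\sum_{i=1}^N\gamma_iv_i\int_{x_i(0)}^{\alpha v_i}\frac{ds}{a(s)}=0 .
\end{equation}
The left side is strictly increasing in $\alpha$ while $\alpha v\in\U$, so (\ref{eq:alpha}) determines the limit. It also shows that the numbers $\alpha v_i-x_i(0)$ either all vanish or take both signs.

If $v=\mathbf{1}$, it follows that $|\alpha|\le1$ for every solution. If $v\ne\mathbf{1}$, take $x(0)=-\mathbf{1}$ for positives or neutrals. The numbers $\alpha v_i+1$ cannot all vanish, so one is negative and $\alpha<-1$. Hence the bound $|\alpha|\le1$ holds for all solutions, confined or not, if and only if $d>\rho(C)$ or $v=\mathbf{1}$.
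\end{remark}

\section{Numerical Example}\label{sec:ex}

\begin{example}
Take three agents, of whom the first two are antagonistic:
\[
B=\begin{bmatrix}0&-1&2\\-1&0&2\\2&2&0\end{bmatrix},\qquad \Sigma=\diag\{3,3,2\}.
\]
The symmetric matrix $E$ has eigenvalues $0,-2,-6$, and its null space is spanned by $v=(\frac12,\frac12,1)$. For $C=E+6I$, the powers $(C/6)^k$ tend to the positive matrix $vv^{\rm T}/v^{\rm T}v$. Both assumptions therefore hold, with $d=\rho(C)=6$ and $\Gamma=I$, although $E$ is not diagonally dominant.

For stubborn positives with $x(0)=-\mathbf{1}$, equation (\ref{eq:alpha}) reads $(1-\alpha/2)(1-\alpha)=4$. Thus $\alpha=(3-\sqrt{33})/2\approx-1.37$. For stubborn neutrals with $x(0)=\mathbf{1}$, it reads $2-3/\alpha=0$, and $x(t)\to(\frac34,\frac34,\frac32)$. Both solutions converge to a multiple of $v$, and neither is confined.
\end{example}

\section{Conclusion}\label{sec:con}

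Under the eventual positivity and diagonal Lyapunov hypotheses of Zhai and Zheng, their three convergence theorems have been reduced to the identity (\ref{eq:Vdot}) and the inequality (\ref{eq:ratio}). Confinement to $[-1,1]^N$ plays no part in convergence and matters only for the range of the limit. The inequality (\ref{eq:ratio}) exploits the homogeneity of $a(s)=s^2$. It would be interesting to find a substitute for general susceptibilities with multiple zeros.

\appendices

\section{Eventually Positive Matrices}\label{app:pf}

We prove (F1). Perron's theorem \cite[Sec.~8.2]{hj} states that if all entries of $M$ are positive, then $\rho(M)$ is an eigenvalue of $M$ whose eigenspace is spanned by a positive vector. Apply it to $M=C^k$ with $k$ large and odd, and let $v$ be this vector, scaled so that $\|v\|=1$. Since $C$ commutes with $C^k$, we have $Cv=\lambda v$ for a real $\lambda$. Then $\lambda^k=\rho(C^k)=\rho(C)^k$, so $\lambda=\rho(C)$. Every solution of $Cz=\rho(C)z$ satisfies $C^kz=\rho(C^k)z$ and is thus a multiple of $v$. This settles the case $d=\rho(C)$. If $d>\rho(C)$, then $d$ is not an eigenvalue of $C$, and $\ker E=\{\mathbf{0}\}$.

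\section{Semidefinite Matrices}\label{app:psd}

We prove (F2). The matrix $Q=-H(\Gamma E)$ is positive semidefinite, so $Q=R^{\rm T}R$ for some $R$. Hence $q(z)=(Rz)^{\rm T}Rz$ is nonnegative and vanishes exactly on $\ker Q$. Since $q$ vanishes on $\ker E$, we get $\ker E\subset\ker Q$, and equality of the ranks gives $\ker E=\ker Q$. For $z$ in this space we also have $E^{\rm T}\Gamma z=-2Qz-\Gamma Ez=\mathbf{0}$, which is the identity used in Remark~\ref{rem:range}.

\end{document}
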